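# Nested Sampling without Mixing: The Optimal Mutation Length of Nested Slice Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested Sampling replaces discarded particles by running Markov chains from surviving ones. Each chain is usually run until it forgets its parent. This takes order $d$ slice updates in dimension $d$ and leads to the familiar $d^3$ cost of an evidence estimate. We prove that much shorter chains suffice, and we determine how short. For well-conditioned log-concave priors and likelihoods, the critical number of Hit-and-Run Slice Sampling updates at batch iteration $j$ is $d/\sqrt{\min(j,d)}$. With a large multiple $\lambda$ of this length, the standard error of the volume estimate is within a factor $1+O(1/\lambda)$ of that of exact constrained sampling. With a small multiple, the variance on an explicit model is inflated by $e^{c/\lambda^2}$. The optimal worst-case cost at a given variance is therefore of order $d^{5/2}$, while every constant chain length costs at least order $d^3/\log d$. The upper bound holds with nearly linearly many live points when the levels are fixed in advance, and with polynomially many for adaptive thresholds.

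## 1 Introduction

Bayesian model comparison rests on the evidence

$$Z(\beta)=\int e^{-\beta E(x)}\,\Pi(x)\,dx ,$$

where $\Pi$ is a prior density on $\mathbb R^d$, $E$ is an energy and $\beta>0$. Nested Sampling (Skilling, 2006) computes it by moving $m$ live points through a shrinking sequence of sets $\{E<u\}$. Its classical error analysis treats each new point as an independent draw from the constrained prior (Chopin and Robert, 2010). In practice a new point is a copy of a survivor, moved by $p$ steps of a Markov chain.

Nested Slice Sampling (NSS; Yallup, Kroupa and Handley, 2026) is a vectorized version that deletes a fixed fraction of the live set per iteration and moves the copies by Hit-and-Run Slice Sampling (HRSS). That paper optimizes the cost of one update. It sets the number of updates to $p=d$ by default and lists the choice of $p$ as an open problem. Order $d$ iterations, order $d$ live points and order $d$ updates give the cubic cost that is usually quoted as the limit of the method (Lovick, Yallup and Handley, 2026).

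The evidence estimate needs less than decorrelation. It needs only that the population keep up with the moving constraint. We turn this observation into matching upper and lower bounds:

(i) We show that the schedule

$$p_j\ \ge\ \lambda\, d\,\delta_j,\qquad \delta_j:=\min(j,d)^{-1/2}, \tag{1}$$

nearly attains the variance of exact constrained sampling when $\lambda$ is a large constant (Theorem 1). After $d$ iterations it requires only $\lambda\sqrt d$ updates per replacement.

(ii) We show that (1) is necessary at every depth, using a single explicit model (Theorem 3). This identifies the optimal cost as $d^{5/2}$ (Corollary 2).

(iii) We prove finite-population guarantees under (1), both for fixed levels (Theorem 2, Corollary 1) and for the adaptive thresholds of NSS (Theorem 4).

## 2 Background and Theoretical Framework

### 2.1 Nested Sampling

For $u\in(0,\infty]$ let $A_u=\{E<u\}$ and $X(u)=\Pi(A_u)$, and let $\pi_u$ be $\Pi$ conditioned on $A_u$. We call $t(u)=\log(1/X(u))$ the *depth*. Given levels $\infty=u_0>u_1>\dots>u_n>u_{n+1}=0$, a subscript $j$ stands for $u_j$. We always assume that the levels are *regular*:

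$$0<\alpha_-\le X_j/X_{j-1}\le\alpha_+<1\qquad(1\le j\le n).$$

A run starts from $m$ independent prior draws and makes $n$ iterations, with mutation lengths $p_j\ge1$. We study two outer kernels. The parameter $a$ records the fraction of the live set that is left unmoved.

- **NSS.** Fix $\alpha\in(0,1)$ and let $k=(1-\alpha)m$. The threshold $\hat u_j$ is the $k$-th largest live energy, and the $\alpha m$ points below it stay in place. Each of the $k$ replacements independently picks a uniform survivor and makes $p_j$ constrained updates. Here $a=\alpha$, and the reference levels $u_j$ are defined by $X_j=\alpha^j$.
- **Fixed levels.** The thresholds $\hat u_j=u_j$ are deterministic, and all $m$ points are regenerated from the survivors in the same way. Here $a=0$. This is the NS-SMC algorithm of Salomone et al. (2025).

Let $\eta_j$ be the empirical measure of the live set after iteration $j$. Let $\hat X_j$ be the product of the first $j$ surviving fractions, and put $\gamma_j=\hat X_j\eta_j$, which is zero if the population has died out. For a likelihood $L$, the estimate of $Z=\Pi(L)$ is

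$$\hat Z=\sum_{j=0}^n\gamma_j\big(L\,\mathbf 1_{\{E\ge\hat u_{j+1}\}}\big),\qquad \hat u_{n+1}:=0 .$$

For NSS this is the usual unrolled quadrature with shrinkage factor $1-1/n_{\rm live}$ per death, plus the contribution of the final live set.

We call $L\ge0$ *admissible* if it is a nonincreasing function of $E$ and $0<X_n\sup L\le 2Z/\alpha_-$. The second condition says that the run is deep enough to terminate. Examples are $e^{-\beta E}$ for large enough $n$, and $\mathbf 1_{A_n}$, for which $Z$ is the prior volume $X_n$.

### 2.2 Constrained sampling

Write $\Pi=e^{-U}$. An HRSS update at level $u$, started from $x$, draws $\mathsf e\sim\mathrm{Exp}(1)$ and a uniform direction $\theta$. It then moves to a uniform point of the chord

$$I=(x+\mathbb R\theta)\cap\{U<U(x)+\mathsf e\}\cap A_u .$$

When $U$ and $E$ are convex, uncapped stepping-out and shrinkage (Neal, 2003) produce exactly this point, for any slice width. We denote the kernel by $P_u$ and put $K_j=P_{u_j}^{p_j}$.

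In stationarity the current point is uniform on $I$, given $I$. Hence $P_u$ is self-adjoint and positive semidefinite on $L^2(\pi_u)$ (cf. Rudolf and Ullrich, 2013), and its Dirichlet form is

$$\mathcal D_u(f)=\pi_u\big(f\,(f-P_uf)\big)=\mathbb E\,\mathrm{Var}_I(f).$$

Spectral gaps are known for random walk Metropolis on smooth targets (Andrieu et al., 2024) and for hit-and-run on convex bodies (Kook and Vempala, 2026). A gap alone cannot justify (1), because at most depths these chains are much shorter than the relaxation time.

### 2.3 Particle Monte Carlo and moving targets

Variance formulas for splitting with Markov chain moves are due to Cérou et al. (2012). Cérou and Guyader (2016) proved that adaptive levels give the same limiting variance when all particles are moved. Finite-sample bounds for Sequential Monte Carlo are usually expressed through the mixing time or spectral gap at each stage (Marion, Mathews and Schmidler, 2023; Le Fay, Chopin and Vihola, 2026).

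The idea that a sampler need only track a moving target comes from annealing. It appears in the lag of Vaikuntanathan and Jarzynski (2009), the tracking bounds of Narayanan and Rakhlin (2017) and of Xin, Zhan and Zhang (2026), and the action bounds of Guo, Tao and Chen (2025). Those analyses concern targets that change continuously or by small steps. In Nested Sampling consecutive targets are a constant distance apart in total variation, and each has a hard boundary. Our main tool, Lemma 3, handles such jumps.

## 3 Optimal mutation length tuning

Formal statements and proofs are in Appendix A.

**Model class.** Throughout, $d\ge3$ and we assume:

> **(A)** $U$ and $E$ are $1$-strongly convex with $\kappa$-Lipschitz gradients, $\min E=E(0)=0$, and $|\nabla U(0)|\le\kappa\sqrt d$.

Since $\beta$ is free, the likelihood may be arbitrarily narrow relative to the prior. The last condition lets it peak a constant number of prior standard deviations away in every coordinate. The Gaussian test problem of Yallup et al. (2026, Appendix A.2) has $\kappa=1$ and $\beta=100$. Positive constants $c,C,\lambda_0$, and those implicit in $\asymp$, depend only on $\kappa$ and $\alpha_\pm$.

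**The variance.** Define

$$Q_jf=\mathbf 1_{A_j}\big(af+(1-a)K_jf\big),\qquad H_n=L,\qquad H_{j-1}=L\mathbf 1_{A_j^c}+Q_jH_j .$$

The function $h_j=X_jH_j/Z$ measures how much a point that is live at iteration $j$ will contribute to $\hat Z/Z$. As $m\to\infty$, the limiting variance of $\sqrt m\,(\hat Z/Z-1)$ is

$$\mathcal V=\mathrm{Var}_{\pi_0}(h_0)+(1-a)\sum_{j=1}^n\mathrm{Var}_{\pi_j}(h_j).$$

This is standard for fixed levels, and Theorem 4 verifies it for NSS. Replacing $K_jf$ by $\pi_j(f)$ gives the geometric variance $\mathcal V_{\rm geo}$ of exact sampling. For $L=\mathbf 1_{A_n}$ it equals $\sum_j(X_{j-1}/X_j-1)\asymp n$.

**A sufficient length.** Under (1) with $\lambda\ge\lambda_0$, Theorem 1 gives

$$\big|\sqrt{\mathcal V}-\sqrt{\mathcal V_{\rm geo}}\big|\le C\sqrt n/\lambda .$$

With fixed levels, $m\asymp n(\varepsilon^{-2}+\log^2n)$ live points give relative error $\varepsilon$. The total number of updates is $d^{5/2}\varepsilon^{-2}$ up to logarithmic factors (Corollary 1).

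**A necessary length.** Consider a model whose level sets are balls with drifting centres. Suppose the $p_l$ average at most $\lambda d\delta_j$ over the $\min(j,d)$ iterations starting at $j$, where $\delta_j\le\lambda\le1/2$. Then the variance contributed by these iterations is inflated by $e^{c/\lambda^2}$. Moreover, a fixed-level run needs $e^{c/\lambda^2}$ live points to estimate the volumes within a factor of two (Theorem 3).

In particular, a constant $p$ fails in the early iterations once it is much smaller than $d/\log m$. The default $p=d$ is thus nearly optimal among constant lengths. The saving of $\sqrt d$ comes from letting the length decrease.

**Mechanism.** There are two time scales at depth $t$. A general function relaxes within $O(d)$ updates. The disturbance caused by lowering the threshold is controlled by the shorter time $\tau=d/\min(t,d)$. After $p$ updates, each iteration adds $O(\tau/p)$ to the squared lag behind equilibrium and removes a fraction of order $p/d$ of it. The squared lag therefore settles at $O(\tau d/p^2)$, and the critical length is the geometric mean $\sqrt{\tau d}$. Lemma 4 makes this precise.

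**Remarks on assumptions.** A fixed Mahalanobis direction metric is covered by a linear change of variables. Re-estimating the metric from the live set is not covered. We count HRSS updates; the likelihood evaluations within one update are analysed by Yallup et al. (2026). We have not optimized the dependence on $\kappa$.

## 4 Discussion

Under (1), a new point at depth $d$ or more can stay within a fraction $O(d^{-1/4})$ of the contour radius from its parent (Remark 1). Tests of parent–child independence, such as that of Talbot and Prathaban (2026), therefore check a much stronger property than evidence estimation requires on this class.

The exponent $5/2$ describes Nested Sampling with slice updates. Gradient-based tempering is faster on smooth log-concave targets (Ge, Lee and Lu, 2020; Le Fay et al., 2026), and we claim no record for that problem.

Our results leave multimodal targets and single-point deletion open. They also give a nearly linear population size only for fixed levels. For adaptive thresholds our proof requires a large polynomial.

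## 5 Conclusion

On well-conditioned log-concave models, the mutation length of Nested Slice Sampling should start at order $d$, decay as the inverse square root of the depth, and level off at order $\sqrt d$. This schedule is sufficient, and in the worst case it is necessary. It lowers the cost of the evidence from $d^3$ to $d^{5/2}$.

## Appendix A: Optimal scaling of the mutation length

Section A.1 lists the results we quote, and Section A.2 proves the geometric estimates. Sections A.3 and A.4 prove sufficiency and necessity. Section A.5 treats adaptive thresholds. We write $\|\cdot\|_u$ and $\mathrm{sd}_u$ for the $L^2$ norm and the standard deviation under $\pi_u$.

### A.1 Technical tools

**(F1)** A $1$-strongly log-concave law $\Pi$ satisfies $W_2^2(\nu,\Pi)\le2\,\mathrm{KL}(\nu\|\Pi)$ (Otto and Villani, 2000). It also satisfies the Gaussian isoperimetric inequality (Bakry and Ledoux, 1996). So a set whose mass $X$ is bounded away from $1$ has $\Pi$-perimeter at least $cX\sqrt{\log(1/X)}$.

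**(F2)** Suppose a log-concave law $\pi$ satisfies $\pi(B)\pi(B')\le\exp(-\mathrm{dist}(B,B')^2/s^2)$ for all Borel sets $B,B'$. Then $\mathrm{Ent}_\pi(f^2)\le Cs^2\pi(|\nabla f|^2)$, with $C$ absolute (Milman, 2010). We use three standard consequences (Ledoux, 2001). For $1$-Lipschitz $\varphi$,

$$\mathrm{Var}_\pi f\le Cs^2\pi(|\nabla f|^2),\qquad |\nu\varphi-\pi\varphi|\le Cs\sqrt{\mathrm{KL}(\nu\|\pi)},\qquad \pi(\varphi\le\pi\varphi-r)\le e^{-cr^2/s^2}.$$

**(F3)** If $N_0=0$ and $\mathbb E(N_{i'}-N_i)^2\le v(i'-i)$ for all $i<i'\le n$, then $\mathbb E\max_iN_i^2\le Cvn\log^2(2n)$ (Serfling, 1970).

**(F4)** Let $\mu_k$ be the empirical measure of $k$ independent draws from $\mu$. Let $\mathcal F$ be a pointwise measurable class with envelope $F$ and covering numbers $\mathcal N$. Then

$$\mathbb E\sup_{f\in\mathcal F}|\mu_kf-\mu f|\le \frac{C\|F\|_{L^2(\mu)}}{\sqrt k}\,\sup_\nu\int_0^1\sqrt{1+\log \mathcal N\big(s\|F\|_{L^2(\nu)},\mathcal F,L^2(\nu)\big)}\,ds,$$

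where $\nu$ ranges over discrete probability measures (van der Vaart and Wellner, 1996, Theorem 2.14.1).

### A.2 Lemmas for constrained priors

In this section $X(u)\le(1+\alpha_+)/2$. Put $t=t(u)$, $\sigma=\sqrt{u/d}$ and $b=X'(u)/X(u)$. Assumption (A) gives

$$|x|^2/2\le E\le\kappa|x|^2/2,\qquad \sqrt{2E}\le|\nabla E|\le\kappa|x| .$$

Let $\varsigma$ be the measure on $\partial A_u$ with density $\Pi/(X(u)|\nabla E|)$ with respect to surface area. The coarea formula and the divergence theorem give, for Lipschitz $F$ and $v$,

$$\varsigma(1)=b,\qquad \tfrac{d}{du}\pi_u(F)=\varsigma(F)-b\,\pi_u(F),\qquad \varsigma(v\cdot\nabla E)=\pi_u(\operatorname{div}v-v\cdot\nabla U). \tag{2}$$

We abbreviate $G=x\cdot\nabla E$ and $S=d-x\cdot\nabla U$.

**Lemma 1 (Compression rate and concentration).** *We have $\sigma\le C$, $|\nabla U|\le C\sqrt d$ on $A_u$, and*

$$bu\asymp\sqrt{d\min(t,d)} .$$

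*Moreover, $\pi_u$ satisfies the hypothesis of (F2) with $s=C\sigma$.*

*Proof.* Integration by parts gives $\Pi(S)=0$. Since $x\cdot\nabla U\ge|x|^2-\kappa\sqrt d\,|x|$, it follows that $\Pi(|x|^2)\le Cd$. Markov's inequality $1-X(u)\le\Pi(E)/u$ then gives $u\le Cd$, which proves the first two claims.

On $\partial A_u$ we have $u\le G\le2\kappa u$. So (2) with $v=x$ gives $bu\le\pi_u(S)\le2\kappa bu$.

For the upper bound on $bu$, note first that $|S|\le Cd$ on $A_u$. Also $|S(x)-S(y)|\le C|x-y|(\sqrt d+|x|+|y|)$ and $\mathrm{KL}(\pi_u\|\Pi)=t$. By Cauchy–Schwarz and (F1),

$$\pi_u(S)=\pi_u(S)-\Pi(S)\le C\sqrt d\,W_2(\pi_u,\Pi)\le C\sqrt{dt}.$$

For the lower bound, $S\ge d(1-C\sigma)$ on $A_u$. Hence $bu\ge cd$ when $\sigma$ is at most a small constant $c_0$. When $\sigma>c_0$, we use that the perimeter of $A_u$ is $X(u)\varsigma(|\nabla E|)\le\kappa\sqrt{2u}\,bX(u)$. Then (F1) gives $bu\ge c\sqrt{tu}\ge c\sqrt{td}$. In both cases $1+b\ge c/\sigma^2$.

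For concentration we use a midpoint argument in the manner of Arias-de-Reyna, Ball and Villa (1998). By Prékopa's theorem $X$ is log-concave, so

$$X(u-y)\le e^{-by}X(u)\qquad(y\ge0). \tag{3}$$

Let $B,B'\subset A_u$ be at distance $r$. At the midpoint of $x\in B$ and $x'\in B'$, both $U$ and $E$ lie at least $r^2/8$ below the average of their values at $x$ and $x'$. The Prékopa–Leindler inequality and (3) give

$$\sqrt{\Pi(B)\Pi(B')}\le e^{-r^2/8}X(u-r^2/8)\le e^{-(1+b)r^2/8}X(u).\qquad\blacksquare$$

**Lemma 2 (Smoothing).** *For each $f\in L^2(\pi_u)$ there is a Lipschitz function $\tilde f$ on $A_u$ with*

$$\|f-\tilde f\|_u^2+\frac{\sigma^2}{d}\|\nabla\tilde f\|_u^2\le C\,\mathcal D_u(f).$$

*Proof.* Let $s=c_1\sigma^2/d$ with $c_1$ small, and let $\phi_s$ be the $N(0,sI)$ density. Set

$$w(x,y)=\frac{\phi_s(y-x)\mathbf 1_{A_u}(y)}{1+e^{U(y)-U(x)}},\qquad w(x)=\int w(x,y)\,dy,\qquad \tilde f(x)=\frac1{w(x)}\int w(x,y)f(y)\,dy .$$

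We first show that $w(x)\ge c$ on $A_u$. Write $y=x+\sqrt s\,z$ with $z$ standard normal. With probability at least $1/5$,

$$|z|^2\le20d,\qquad z\cdot\nabla E(x)\le-\tfrac12|\nabla E(x)|,\qquad z\cdot\nabla U(x)\le2|\nabla U(x)| .$$

On this event $U(y)-U(x)\le C$ by Lemma 1. If $E(x)\le u/2$, then $|y-x|^2\le20c_1u$ forces $y\in A_u$. Otherwise $|\nabla E(x)|\ge\sqrt u$, and so

$$E(y)\le E(x)-\tfrac12\sqrt{c_1}\,\sigma^2+10\kappa c_1\sigma^2<u .$$

This proves $w(x)\ge c$.

Let $Y$ have density $w(x,\cdot)/w(x)$. Then $\nabla\tilde f(x)=\mathrm{Cov}(f(Y),\nabla_x\log w(x,Y))$. The vector $\nabla_x\log w(x,y)$ differs from $(y-x)/s$ by at most $|\nabla U(x)|$. Its component in any direction therefore has second moment at most $2/(sw(x))+Cd\le C/s$. Thus $s|\nabla\tilde f(x)|^2\le C\,\mathrm{Var}f(Y)$, and

$$\|f-\tilde f\|_u^2+s\|\nabla\tilde f\|_u^2\le C\iint(f(y)-f(x))^2w(x,y)\,dy\,\pi_u(dx).$$

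We bound the right side by a comparison of the kind used by Rudolf and Ullrich (2018). Draw $x\sim\pi_u$ and its chord $I$. Draw an independent symmetric $\rho$ such that $\rho\theta\sim N(0,sI)$. Let $x'=x+\rho\theta$ if this point lies in $I$, and let $x'=x$ otherwise.

Averaged over $\mathsf e$, this is a Metropolis move, whose transition density dominates $w$. Given $I$, both $x$ and $x'$ are uniform on $I$. So the double integral is at most $\mathbb E(f(x)-f(x'))^2\le4\,\mathbb E\mathrm{Var}_I(f)$. $\blacksquare$

**Lemma 3 (Change of level).** *Let $0<u'\le u$, $R=X(u)/X(u')$ and $\tau=d/\min(t,d)$. Every $f\in L^2(\pi_u)$ satisfies $\mathrm{Var}_{\pi_u}f\le Cd\,\mathcal D_u(f)$ and*

$$\big|\|f\|_{u'}-\|f\|_u\big|+|\pi_{u'}f-\pi_uf|\le C\sqrt{R\,\tau\,\mathcal D_u(f)} .$$

*Proof.* The variance bound follows from Lemma 2 and the Poincaré inequality in (F2), applied to $\tilde f$.

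For the second bound, first let $f$ be Lipschitz with $\|f\|_u=1$. Put $\bar G=\max(G,u)$ and $v=x/\bar G$, so that $v\cdot\nabla E=1$ on $\partial A_u$. Applying (2) to the fields $f^2v$ and $v$ gives

$$\tfrac d{du}\pi_u(f^2)=\pi_u(v\cdot\nabla f^2)+\mathrm{Cov}_{\pi_u}\big(S/\bar G,\,f^2\big)-\mathrm{Cov}_{\pi_u}\big(x\cdot\nabla\bar G/\bar G^2,\,f^2\big).$$

On $A_u$ we have $\mathrm{Lip}(S)\le C\sqrt d$, $|S|\le Cd$ and $\mathrm{Lip}(\bar G)\le C\sqrt u$. Each of the three terms is at most $C\sigma\sqrt d\,\|\nabla f\|_u/u$ in absolute value:

- For the first term, $|v|\le C\sigma\sqrt d/u$.
- For the second, $\mathrm{Lip}(S/\bar G)\le C\sqrt d/(\sigma u)$. By (F2) with $\nu=f^2\pi_u$, the covariance is at most $C\sigma^2\mathrm{Lip}(S/\bar G)\|\nabla f\|_u$.
- For the third, $|x\cdot\nabla\bar G|/\bar G^2\le C/u$ and $\pi_u|f^2-1|\le C\,\mathrm{sd}_u(f)\le C\sigma\|\nabla f\|_u$.

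Now $dt/du=-b$. By Lemma 1 and homogeneity, every Lipschitz $f$ satisfies

$$\Big|\frac d{dt}\|f\|_u\Big|\le C\sqrt\tau\,\frac\sigma{\sqrt d}\,\|\nabla f\|_u .$$

At depth $t+y$, the quantities $\tau$ and $\sigma$ are no larger, and the norm of $\nabla f$ is at most $e^{y/2}\|\nabla f\|_u$. Integrating over $0\le y\le\log R$ gives

$$\big|\|f\|_{u'}-\|f\|_u\big|\le C\sqrt{R\tau}\,\frac\sigma{\sqrt d}\,\|\nabla f\|_u .$$

For general $f$, apply this to $\tilde f$. Then use Lemma 2, the bound $\|f-\tilde f\|_{u'}\le\sqrt R\,\|f-\tilde f\|_u$, and $\tau\ge1$. Finally, applying the norm bound to $f+y$ and letting the constant $y$ tend to infinity gives the bound on the means. $\blacksquare$

### A.3 Sufficiency

Let $T_j=(X_{j-1}/X_j)Q_j$. This operator maps $L^2(\pi_j)$ to $L^2(\pi_{j-1})$ and preserves means. Put $T_{j,i}=T_{j+1}\cdots T_i$, with $T_{i,i}$ the identity.

**Lemma 4 (Bounded lag).** *Assume (1) with $\lambda\ge\lambda_0$. Let $i\le n$, $0<u\le u_i$, $R=X_i/X(u)$ and $f=R\mathbf 1_{A_u}\varphi$, where either $R=1$ or $\varphi=1$. Put $M=\pi_u\varphi$. Then*

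$$\mathrm{sd}_j(K_jT_{j,i}f)\le\mathrm{sd}_u(\varphi)+C\sqrt R\,|M|/\lambda\qquad(1\le j\le i).$$

*Moreover, $\|T_{j,i}\|\le C$ for $0\le j\le i$.*

*Proof.* Let $g_l=K_lT_{l,i}f$, which has $\pi_l$-mean $M$, and let $\chi_l=\mathrm{sd}_l(g_l)$. Iterating the definition of $T_j$ gives

$$T_{j,i}f=\sum_{l=j+1}^iq_l\frac{X_j}{X_l}\mathbf 1_{A_l}g_l+q_*\frac{X_j}{X_i}f,\qquad q_l=(1-a)a^{l-j-1},\quad q_*=a^{i-j}, \tag{4}$$

with $0^0=1$. The weights sum to one. For both outer kernels,

$$\sum_lq_l\sqrt{X_j/X_l}+q_*\sqrt{X_j/X_i}\le C. \tag{5}$$

Let $\psi\in L^2(\pi_j)$ have mean zero and norm one, and put $z=K_j\psi$. By self-adjointness and (4),

$$\pi_j(\psi g_j)=\sum_lq_l\,\pi_l(zg_l)+q_*\,\pi_u(z\varphi).$$

Since $\pi_jz=0$, Lemma 3 gives

$$\pi_l(zg_l)\le\chi_l\|z\|_l+|M||\pi_lz|\le\chi_l\|z\|_j+C(\chi_l+|M|)\sqrt{(X_j/X_l)\,\tau_j\mathcal D_j(z)},$$

and $\pi_u(z\varphi)$ is bounded in the same way. Suppose that $\chi$ bounds $\mathrm{sd}_u(\varphi)$ and every $\chi_l$ with $l>j$. Then $\sqrt R\,\mathrm{sd}_u(\varphi)\le\chi$ in both cases of the lemma, and (5) yields

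$$\pi_j(\psi g_j)\le\chi\|z\|_j+C(\chi+\sqrt R|M|)\sqrt{\tau_j\mathcal D_j(z)} .$$

On mean-zero functions the spectrum of $1-P_{u_j}$ lies in $[c/d,1]$, by Lemma 3. Since $(1-y)^{2p}(1+py)\le1/(1+py)$ on $[0,1]$,

$$\|z\|_j^2+p_j\mathcal D_j(z)\le(1+cp_j/d)^{-1}.$$

By (1) and $t(u_j)\asymp j$, we have $p_j/d\ge\lambda\delta_j$ and $\tau_j/p_j\le C\delta_j/\lambda$. Cauchy–Schwarz and a supremum over $\psi$ now give

$$\chi_j^2\le\frac{\chi^2+C(\chi^2+RM^2)\,\delta_j/\lambda}{1+c\lambda\delta_j}. \tag{6}$$

Take $\chi=\mathrm{sd}_u(\varphi)+C'\sqrt R|M|/\lambda$. If $\lambda_0$ and $C'$ are large, the right side of (6) is at most $\chi^2$. Downward induction from $j=i$ proves the first claim. The second follows from (4), (5) and the case $R=1$. $\blacksquare$

When $a=0$ and $j<i$, only the term $l=j+1$ appears in (4). In that case (6) holds with $\chi=\chi_{j+1}$ and $R=1$.

**Theorem 1 (Sufficient mutation length).** *Assume (A), and (1) with $\lambda\ge\lambda_0$. For either outer kernel and every admissible $L$, we have $\|h_j\|_j\le C$ for all $j$, $\mathcal V\le Cn$, and*

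$$\big|\sqrt{\mathcal V}-\sqrt{\mathcal V_{\rm geo}}\big|\le C\sqrt n/\lambda .$$

*Proof.* First take $L=\mathbf 1_{A_u}$ with $u_{i+1}<u\le u_i$, and let $R=X_i/X(u)$. For $j>i$ we have $H_j=1$ on $A_j$, whatever the kernels. For $j\le i$,

$$X_jH_j=X(u)\,T_{j,i}(R\mathbf 1_{A_u}). \tag{7}$$

Exact sampling replaces each $g_l$ in (4) by $1$. So Lemma 4 and (5) give, for all $j$,

$$\|X_jH_j\|_j+\lambda\|X_j(H_j-H_j^{\rm geo})\|_j\le CX(u)\sqrt R\le C\big(X(u)+X_n\big).$$

A general $L$ equals $\int_0^{\sup L}\mathbf 1_{A_{u(y)}}dy$ almost everywhere, for suitable levels $u(y)$, and $H_j$ is linear in $L$. The right side above integrates to $C(Z+X_n\sup L)\le CZ$. Thus $\|h_j\|_j\le C$ and $\|h_j-h_j^{\rm geo}\|_j\le C/\lambda$. The result follows because $\sqrt{\mathcal V}$ is a seminorm of $(h_0,\dots,h_n)$. $\blacksquare$

*Remark 1.* In stationarity, the mean squared length of one update is $2\,\mathbb E\mathrm{Var}_I(\theta\cdot x)$, which is at most $C\sigma^2$ by the Poincaré inequality. Since $1-P_u^p\le p(1-P_u)$, the mean squared displacement after $p$ updates is at most $Cp\sigma^2$. The squared radius of $A_u$ is of order $d\sigma^2$. So $p\asymp\sqrt d$ updates cover only a fraction $O(d^{-1/4})$ of the radius.

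To pass to finite populations, let $\mu_j$ be the conditional law of a point generated at iteration $j$, with $\mu_0=\Pi$. Let $\xi_j(f)=m^{-1}\sum(f(x)-\mu_jf)$, where the sum runs over the points $x$ generated at that iteration.

**Lemma 5 (Error decomposition).** *Let $\hat H_j$ be $H_j$ computed with the realized thresholds. For either outer kernel,*

$$\hat Z-Z=\sum_{j=0}^n\hat X_j\,\xi_j(\hat H_j).$$

*Proof.* Let $\hat Q_j$ be $Q_j$ at the threshold $\hat u_j$. By construction $\gamma_j=\gamma_{j-1}\hat Q_j+\hat X_j\xi_j$. Hence

$$\gamma_j(\hat H_j)+\gamma_{j-1}(L\mathbf 1_{\{E\ge\hat u_j\}})=\gamma_{j-1}(\hat H_{j-1})+\hat X_j\xi_j(\hat H_j).$$

Sum over $j$. Invariance of the kernels gives $\Pi(\hat H_0)=Z$ for every decreasing sequence of thresholds. $\blacksquare$

**Theorem 2 (Finite populations).** *Under the hypotheses of Theorem 1, the fixed-level algorithm satisfies, for all $m$ and all $0<\varepsilon\le1$,*

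$$\mathbb P\Big(\max_j\Big|\frac{\hat X_j}{X_j}-1\Big|>\varepsilon\Big)\le\frac{Cn\log^2(2n)}{m\varepsilon^2},\qquad \mathbb P\Big(\Big|\frac{\hat Z}Z-1\Big|>\varepsilon\Big)\le\frac{Cn}m\big(\varepsilon^{-2}+\log^2(2n)\big).$$

*Proof.* Let $Y_j=\hat X_j/X_j$. It is determined before the mutation at iteration $j$, and induction gives $\mathbb E[Y_j\mu_j]=\pi_j$. For deterministic functions $f_j$, put $N(f)=\sum_jY_j\mathbf 1_{\{Y_j\le2\}}\xi_j(f_j)$. The summands are martingale differences, so

$$\mathbb EN(f)^2\le\frac2m\sum_j\mathbb E\big[Y_j\mu_j\big((f_j-\pi_jf_j)^2\big)\big]=\frac2m\sum_j\mathrm{Var}_{\pi_j}(f_j). \tag{8}$$

Let $h^i_j=T_{j,i}1$ for $j<i$ and $h^i_j=1$ otherwise, and put $N_i=N(h^i)$. Lemma 5 gives $Y_i-1=\sum_{j<i}Y_j\xi_j(h^i_j)$. By induction on $i$, the event $\max_i|N_i|\le1$ implies $Y_i=1+N_i\le2$ for all $i$.

We claim that

$$\sum_j\|h_j^{i'}-h_j^i\|_j^2\le C(i'-i)\qquad(i<i'). \tag{9}$$

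The terms with $j\ge i'$ vanish, and those with $i\le j<i'$ are at most $C$. For $j<i$, the $j$-th term is at most $C\|g_{j+1}\|_{j+1}^2$, where $g_l=K_lT_{l,i}(h_i^{i'}-1)$ has mean zero.

Apply (6) to the functions $K_lh_l^{i'}$, whose standard deviations are bounded by Lemma 4. Their variance is zero at $l=i'$ and grows by at most $C\delta_i$ at each step down to $l=i$. Hence $\|g_i\|_i^2\le C(i'-i)\delta_i$.

For $l<i$, inequality (6) with $M=0$ and $\lambda_0$ large gives $\|g_l\|_l^2\le\|g_{l+1}\|_{l+1}^2/(1+\delta_l)$. Since $\delta_l\ge\delta_i$, we get $\sum_{l\le i}\|g_l\|_l^2\le2\|g_i\|_i^2/\delta_i$. This proves (9).

By (8), (9) and (F3), $\mathbb E\max_iN_i^2\le Cn\log^2(2n)/m$, which gives the first bound. On the event $\max_i|N_i|\le1$ we have $\hat Z/Z-1=N(h)$. Since $\mathbb EN(h)^2\le2\mathcal V/m$, the second bound follows. $\blacksquare$

**Corollary 1 (Cost of the evidence).** *Assume (A). Choose $u_1$ with $1/4\le X(u_1)\le3/4$, and put $u_{j+1}=u_j\exp(-\delta_j/\sqrt d)$. Take $p_j=\lceil\lambda_0d\delta_j\rceil$, $n=\lceil Cd\log(2+\beta)\rceil$ and $m=\lceil Cn(\varepsilon^{-2}+\log^2n)\rceil$. With probability at least $0.9$, the fixed-level algorithm estimates $Z(\beta)$ to relative error $\varepsilon$. It uses at most*

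$$C\,d^{5/2}\log^2(2+\beta)\,(\varepsilon^{-2}+\log^2n)$$

*HRSS updates. The constants depend only on $\kappa$.*

*Proof.* Let $t_j=t(u_j)$ and $\Phi(t)=\int_0^t\min(y,d)^{-1/2}dy$. Lemma 1 gives $\Phi(t_{j+1})-\Phi(t_j)\asymp\delta_j$, so $\Phi(t_j)\asymp\Phi(j)$. Since $\Phi(rt)\ge\sqrt r\,\Phi(t)$ for $r\ge1$, we get $t_j\asymp j$, and then $t_{j+1}-t_j\asymp1$. The levels are therefore regular.

Next, $Z(\beta)\ge X(u)e^{-\beta u}$ for every $u$. Taking $u=u_1/(1+\beta)$ and using Lemma 1 gives $\log(1/Z(\beta))\le Cd\log(2+\beta)$. So $e^{-\beta E}$ is admissible. Apply Theorem 2, and note that $\sum_jp_j\le Cn\sqrt d$. $\blacksquare$

*Remark 2.* The median energy of $O(1)$ separate prior draws is a valid $u_1$ with probability $0.99$. These explicit levels use the value of $\min E$, which (A) normalizes to zero.

### A.4 Necessity

Let $B_\rho$ be the ball with centre $\rho e_1/2$ and radius $\rho$. These balls are the sublevel sets of

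$$r(x)=\tfrac23\Big(\sqrt{x_1^2+3|x|^2}-x_1\Big).$$

Away from the origin, the Hessian of $r^2/2$ is $\nabla r\nabla r^\top+r\nabla^2r$. It is positive definite, because $\nabla^2r$ is positive semidefinite with kernel $\mathbb Rx$, and $x\cdot\nabla r>0$. Its extreme eigenvalues are continuous functions of the angle between $x$ and $e_1$, and they do not depend on $d$.

So for a suitable absolute constant $C_1$, the *drifting-ball model*

$$E=C_1r^2/2,\qquad\Pi\propto e^{-E}$$

satisfies (A) with an absolute $\kappa$. Write $A_j=B_{r_j}$, so that $\sigma_j\asymp r_j/\sqrt d$. Every slice in this model is one of the balls $B_\rho$.

**Lemma 6 (Unavoidable lag).** *In the drifting-ball model, let $1\le i<i'\le n$ satisfy $p_i+\dots+p_{i'-1}\le2d$. Put $s=(r_i-r_{i'})/\sigma_i$ and $B=\{x_1\le r_i/2-s\sigma_i/64\}$. For $i'\le l\le n$ and $0<u\le u_l$, let $\nu$ have $\pi_i$-density $K_iT_{i,l}\big(\mathbf 1_{A_u}X_l/X(u)\big)$. Then*

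$$\pi_i(B)\le Ce^{-cs^2},\qquad\nu(B^c)\le C/s^2 .$$

*Proof.* Under $\pi_i$, the point $x$ is uniform on its slice $B_\rho$, given $\rho$, and $r(x)\le\rho\le r_i$. Hence $\pi_i(r)/2\le\pi_i(x_1)\le r_i/2$. By (3) and Lemma 1,

$$\pi_i(r_i-r)\le r_i\,\pi_i(u_i-E)/u_i\le r_i/(b_iu_i)\le C\sigma_i .$$

The tail bound in (F2) now gives the first claim.

By reversibility, $\nu$ is the final law of a chain that runs through the levels backwards. It starts from $\pi_u$. It applies each of $K_l,\dots,K_{i+1}$ in turn, independently with probability $1-a$, and then applies $K_i$. Condition on these choices, and call the states after single updates $x^0,\dots,x^{\bar q}$.

At update $q$, condition on the past and on the slice $B_{\rho_q}$. Put $y=x^{q-1}-\rho_qe_1/2$ and $\omega_q=\rho_q^2-|y|^2$. The chord has midpoint $x^{q-1}-(\theta\cdot y)\theta$ and squared half-length $(\theta\cdot y)^2+\omega_q$. With $\vartheta=1-1/d$, it follows that

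$$x_1^q=\vartheta x_1^{q-1}+(1-\vartheta)\rho_q/2+\zeta_q, \tag{10}$$

where the $\zeta_q$ are martingale differences. Using $|y|\le r_i$ and the second and fourth moments of $\theta$, we also get

$$\mathbb E\zeta_q^2\le\frac{12r_i^2}{d^2}+\frac{4\,\mathbb E\omega_q}d,\qquad \mathbb E|x^q|^2-\mathbb E|x^{q-1}|^2\ge\frac{\mathbb E\omega_q}3-\frac{2r_i^2}d .$$

Multiply the second inequality by the increasing weights $\vartheta^{2(\bar q-q)}$ and sum by parts. This gives $\sum_q\vartheta^{2(\bar q-q)}\mathbb E\omega_q\le Cr_i^2$. By the first inequality, $\sum_q\vartheta^{\bar q-q}\zeta_q$ then has variance at most $Cr_i^2/d\le C\sigma_i^2$. The initial coordinate $x_1^0$ has mean at most $r_{i'}/2$ and variance at most $C\sigma_i^2$.

Now solve (10). Up to a term with second moment at most $C\sigma_i^2$, the coordinate $x_1^{\bar q}$ is a convex combination of $\mathbb Ex_1^0$ and the numbers $\rho_q/2$. All of these are at most $r_i/2$. Apart from those of the last $2d$ updates, they are at most $r_{i'}/2$. Since $\vartheta^{2d}\ge1/16$, the combination is at most $r_i/2-s\sigma_i/32$. Chebyshev's inequality gives the second claim. $\blacksquare$

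Let $L_J$ denote the value of $L$ on $\{E=u_J\}$. We say that $L$ is *concentrated beyond level $J$* if $\Pi(\min(L,L_J))\le\alpha_-Z/4$. The likelihood $\mathbf 1_{A_n}$ has this property for every $J\le n$.

**Theorem 3 (Necessary mutation length).** *In the drifting-ball model, let $j\ge1$, $N=\min(j,d)$, $J=j+N\le n$ and $N^{-1/2}\le\lambda\le1/2$. Suppose that*

$$\frac1N\sum_{l=j}^{J-1}p_l\le\lambda\,d\,\delta_j .$$

*(a) For either outer kernel, every admissible $L$ concentrated beyond level $J$ has $\mathcal V\ge cNe^{c/\lambda^2}$.*

*(b) For the fixed-level algorithm and every $m$,*

$$\mathbb P\big(\hat X_l\ge X_l/2\text{ for all }l\le n\big)\le C\lambda^2+Cm\,e^{-c/\lambda^2}.$$

*Proof.* Let $\ell=\lfloor\sqrt N/(2\lambda)\rfloor$, so that $\sqrt N/(4\lambda)\le\ell\le N/2$. There are at least $N/2$ indices $i\in[j,J-\ell]$. Their sums $p_i+\dots+p_{i+\ell-1}$ add up to at most $\ell\lambda d\sqrt N\le Nd/2$. So at least $N/4$ of these sums are at most $2d$. Call the corresponding indices *slow*.

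Lemma 1 gives $\log(r_i/r_{i+\ell})\ge c\ell/\sqrt{dN}$, and $\ell\le\sqrt{dN}$. Hence for each slow $i$, Lemma 6 applies with $i'=i+\ell$ and $s\ge c\ell/\sqrt N\ge c/\lambda$.

(a) For $i<J$, the mean $\pi_ih_i=\Pi(L\mathbf 1_{A_i})/Z$ lies in $[3/4,1]$. On $A_i\setminus A_{i+1}$ we have $h_i\le X_{i+1}L_{i+1}/(\alpha_-Z)\le1/4$. Therefore, for any schedule,

$$\mathrm{Var}_{\pi_i}(h_i)\ge(1-\alpha_+)/4\qquad(i<J). \tag{11}$$

Now let $i$ be slow, and decompose $L$ into indicators as in the proof of Theorem 1. By (7), the measure $(K_ih_i)\pi_i$ dominates a mixture of the laws $\nu$ of Lemma 6. The total weight of the mixture is $\Pi((L-L_J)_+)/Z\ge3/4$. For small $\lambda$ this measure thus gives $B$ mass at least $1/2$. By Cauchy–Schwarz,

$$\|h_i\|_i^2\ge\|K_ih_i\|_i^2\ge\frac1{4\pi_i(B)}\ge ce^{c/\lambda^2}.$$

Together with (11), this gives $\mathrm{Var}_{\pi_i}(h_i)\ge ce^{c/\lambda^2}$ over the whole range of $\lambda$. Sum over the slow indices.

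(b) Fix a slow $i$. Let $g=K_iT_{i,n}1$, $\nu=g\pi_i$ and $Y_l=\hat X_l/X_l$. Given the first $i-1$ iterations, $Y_n$ has mean $\gamma_{i-1}(\mathbf 1_{A_i}g)/X_i$. Let $\Omega$ be the event that no survivor at iteration $i$ lies in $B$. Since $\mathbb E\gamma_{i-1}=X_{i-1}\pi_{i-1}$,

$$\mathbb P(\Omega,\ Y_n\ge1/2)\le2\,\mathbb E[Y_n\mathbf 1_\Omega]\le2\nu(B^c).$$

On $\Omega^c\cap\{Y_{i-1}\ge1/2\}$ we have $\gamma_{i-1}(A_i\cap B)\ge X_{i-1}/(2m)$. By Markov's inequality, this has probability at most $2m\pi_i(B)$. Lemma 6 completes the proof. $\blacksquare$

The number of updates needed for asymptotic relative variance $\varepsilon^2$ is proportional to $\mathcal C/\varepsilon^2$, where $\mathcal C=\mathcal V\sum_jp_j$.

**Corollary 2 (Optimal cost).** *In the drifting-ball model, let $L=e^{-\beta E}$ with $\beta$ a sufficiently large constant. Let $n$ be the least integer $n\ge2d$ for which $L$ is admissible. For either outer kernel, the minimum of $\mathcal C$ over all schedules is of order $d^{5/2}$. Every constant schedule has $\mathcal C\ge cd^3/\log d$.*

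*Proof.* Under $\Pi$ we have $2E\sim\chi^2_d$. So $Z=(1+\beta)^{-d/2}$ and $X(u)\le(Cu/d)^{d/2}$, which give $n\asymp d$ and $u_{2d}\ge cd$. Thus $L_{2d}\le e^{-c\beta d}$, and for large $\beta$ the likelihood is concentrated beyond level $2d$. Theorem 1 gives the upper bound on the minimum, and (11) gives $\mathcal V\ge cd$ for every schedule.

For the lower bound, put $\lambda=d^{-3/2}\sum_jp_j\ge d^{-1/2}$. If $\lambda>1/2$, then $\mathcal C\ge cd^{5/2}$ at once. Otherwise Theorem 3 with $j=d$ gives $\mathcal C\ge cd^{5/2}\lambda e^{c/\lambda^2}\ge cd^{5/2}$.

For a constant $p\le d/8$, take $j=\lceil d/p\rceil$ and $\lambda=p\sqrt j/d$, so that $\lambda^2\le2p/d$. Theorem 3 gives $\mathcal V\ge ce^{cd/p}$. Hence for every constant $p$ we have $\mathcal C\ge c\,dp\max(d,e^{cd/p})\ge cd^3/\log d$. $\blacksquare$

### A.5 Adaptive thresholds

It remains to show that $\mathcal V$ governs NSS itself. Part (b) below is the counterpart of the theorem of Cérou and Guyader (2016) for this outer kernel. We include it so that the lower bounds on $\mathcal V$ apply to NSS.

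**Theorem 4 (NSS).** *Assume (A), let $L$ be admissible, and put $p=\max_jp_j$.*

*(a) Assume (1) with $\lambda\ge\lambda_0$. If $m\ge(Cndp)^C$, then $\hat Z/Z-1=(\Xi+\Delta)/\sqrt m$, where*

$$\mathbb E\Xi=0,\qquad\mathbb E\Xi^2\le\mathcal V+m^{-c},\qquad\mathbb P(|\Delta|>m^{-c})\le m^{-c}.$$

*(b) For any fixed model and schedule, $\sqrt m(\hat Z/Z-1)$ converges in law to $N(0,\mathcal V)$ as $m\to\infty$.*

*Proof.* We write $\mathrm{poly}$ for a fixed power of $Cndp$. Ties among the energies have probability zero, by strict convexity. Let $\epsilon=m^{-1/4}$, and define disjoint windows $[u_j^-,u_j^+]$ by $X(u_j^\pm)=\alpha^j(1\pm\epsilon)$. Let $\Omega_j$ be the event that $\hat u_1,\dots,\hat u_j$ lie in their windows. It is determined before the mutation at iteration $j$.

*Step 1: bracketing the kernel.* Fix a window $[u^-,u^+]$, with sets $A^\pm$, and a point $x\in A^+$. By Lemma 1, $u^+-u^-\le C\epsilon u^-$. Given $\theta$ and $\mathsf e$, let $I(u)$ be the chord at level $u$ and let $\ell(u)$ be its length. Put

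$$u_*=\inf_{I(\infty)}E,\qquad u_x=\max(u^-,E(x)),\qquad \omega=\frac{u^+-u^-}{u_x-u_*}.$$

The function $\ell$ is concave on $(u_*,\infty)$. Hence

$$\ell(u^+)/\ell(u_x)\le1+\omega,\qquad\ell(u^-)/\ell(u^+)\ge1-\omega .$$

If $E(x)\le u^-/2$, then $u_x-u_*\ge u^-/2$. Otherwise $|\nabla E(x)|\ge\sqrt{u^-}$. In that case put $g=|\theta\cdot\nabla E(x)|$ and move downhill along the line by $\min(g/\kappa,\,c\,\mathsf e/\sqrt d)$. This move stays in the slice and lowers $E$ by at least $c\min(g^2,g\,\mathsf e/\sqrt d)$.

Since $\mathbb E|\theta_1|^{-1/2}\le Cd^{1/4}$, both cases give

$$\mathbb E\min(1,\omega)+\mathbb E\log(1+\omega)\le5\,\mathbb E\omega^{1/4}\le C\sqrt d\,\epsilon^{1/4}=:\rho . \tag{12}$$

Define

$$P^+f(x)=\mathbf 1_{A^+}(x)\,\mathbb E\int_{I(u^+)}\frac{f(y)\,dy}{\ell(\max(u_x,u_y))},\qquad P^-f(x)=\mathbf 1_{A^-}(x)\,\mathbb E\int_{I(u^-)}\frac{f(y)\,dy}{\ell(u^+)} .$$

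Both kernels are symmetric with respect to $\Pi$. For every $u$ in the window, $P^-\le\mathbf 1_{A_u}P_u\le P^+$. Moreover,

$$P^+1\le1+\mathbb E\log\frac{\ell(u^+)}{\ell(u_x)}\le1+\rho .$$

So $P^+$ has norm at most $1+\rho$ on $L^1(\Pi)$ and on $L^2(\Pi)$.

Let $D=P^+-P^-$ and $\Sigma=A^+\setminus A^-$. By (12), we have $D1\le2$ everywhere, $D1\le2\rho$ on $A^-$, and $D\mathbf 1_\Sigma\le2\rho$ on $\Sigma$. Schur's test applied to $\mathbf 1_{A^-}D$, $\mathbf 1_\Sigma D\mathbf 1_{A^-}$ and $\mathbf 1_\Sigma D\mathbf 1_\Sigma$ gives $\|D\|\le C\sqrt\rho$ on $L^2(\Pi)$. The bound on $m$ makes $np\sqrt\rho$ small, so the kernels $K_j^\pm=(P_j^\pm)^{p_j}$ satisfy

$$\|K_j^+-K_j^-\|\le Cp\sqrt\rho . \tag{13}$$

*Step 2: bracketing $h_j$.* Put $Q_j^\pm=\alpha\mathbf 1_{A_j^\pm}+(1-\alpha)K_j^\pm$. Define $H_n^\pm=L$ and $H_{j-1}^\pm=L\mathbf 1_{(A_j^\mp)^c}+Q_j^\pm H_j^\pm$, and let $h_j^\pm=\alpha^jH_j^\pm/Z$. For thresholds $\mathbf u$ in the windows, let $H_j^{\mathbf u}$ be $H_j$ computed with these thresholds, and put $h_j^{\mathbf u}=\alpha^jH_j^{\mathbf u}/Z$. Then $h_j^-\le h_j^{\mathbf u}\le h_j^+$.

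All these functions equal $\alpha^jL/Z$ outside $A_{j+1}^+$. On $\Sigma_j$ they are at most $2$, because $L\,X(u_j^-)\le Z$ there. Now write

$$H_{j-1}^\pm-H_{j-1}=Q_j(H_j^\pm-H_j)+(Q_j^\pm-Q_j)H_j^\pm+L(\mathbf 1_{A_j}-\mathbf 1_{A_j^\mp}).$$

Let $e_j=\|h_j^\pm-h_j\|_j$. By (13) and Theorem 1, the last two terms, multiplied by $\alpha^{j-1}/Z$, have $L^2(\pi_{j-1})$ norm at most $C\sqrt\epsilon+Cp\sqrt\rho\,(1+e_j)$. Since $\|T_{j,i}\|\le C$, we obtain $e_j\le Cp\sqrt\rho\sum_{i>j}(1+e_i)$. By downward induction,

$$e_j\le Cnp\sqrt\rho\le\mathrm{poly}\cdot\epsilon^{1/8}. \tag{14}$$

*Step 3: the law of a new point.* For $F\ge0$, repeated conditioning and the $L^1$ bound on $P^+$ give

$$\alpha^j\,\mathbb E[\mathbf 1_{\Omega_j}\mu_j(F)]\le\Pi(Q_1^+\cdots Q_{j-1}^+K_j^+F)\le(1+\rho)^{np}\,\Pi(\mathbf 1_{A_j^+}F). \tag{15}$$

*Step 4: uniformity in the thresholds.* Rescale so that $\sup L=1$. Apply Step 1 to a subwindow $[u,u']$. For $x\in A_u$, it bounds the total variation distance between $P_u(x,\cdot)$ and $P_{u'}(x,\cdot)$ by $C\sqrt d\,((u'-u)/u)^{1/4}$.

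Fix a subprobability measure $\nu$ and $s\in(0,1)$. We can split window $j+1$ into $\mathrm{poly}/s^4$ intervals, possibly single points, with two properties. Within each interval the sets $A_u$ differ by $\nu$-measure at most $s$. Also, the $p_{j+1}$-step kernels differ by at most $s$ in total variation, at points common to these sets.

Choose a representative $u'$ of each interval, with operator $Q'$. For $u_{j+1}$ in that interval and any function $F$,

$$\big\|H_j^{\mathbf u}-L\mathbf 1_{A_{u'}^c}-Q'F\big\|_{L^1(\nu)}\le Cs+\|H_{j+1}^{\mathbf u}-F\|_{L^1(\nu Q')}.$$

By induction, $\{H_j^{\mathbf u}\}$ has a $Cns$-net in $L^1(\nu)$ of size at most $(\mathrm{poly}/s^4)^n$. We have $0\le H_j^{\mathbf u}\le1$ and $1/Z\le C\alpha^{-n}$. So the $L^2(\nu)$ entropy of $\{h_j^{\mathbf u}\}$ at scale $s$ is at most $Cn(n+\log(\mathrm{poly}/s))$, for every $\nu$. The class is pointwise measurable, by left-continuity in $\mathbf u$.

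Apply (F4) conditionally to $\{h_j^{\mathbf u}-h_j\}$, with envelope $h_j^+-h_j^-+\epsilon$. By (14) and (15),

$$\mathbb E\Big[\mathbf 1_{\Omega_j}\sup_{\mathbf u}\sqrt m\,|\xi_j(h_j^{\mathbf u}-h_j)|\Big]\le\mathrm{poly}\cdot\epsilon^{1/8}\sqrt{\log m}. \tag{16}$$

*Step 5: proof of (a).* Put $\Xi=\sqrt m\sum_j\mathbf 1_{\Omega_j}\xi_j(h_j)$, and let $\Delta=\sqrt m(\hat Z/Z-1)-\Xi$. The terms of $\Xi$ are martingale differences, and (15) gives

$$\mathbb E\Xi^2\le(1+\rho)^{np}(\mathcal V+Cn\epsilon).$$

By Lemma 5 and (16), $\mathbb E[|\Delta|\mathbf 1_{\Omega_n}]\le\mathrm{poly}\cdot m^{-1/32}\sqrt{\log m}$.

It remains to bound $\mathbb P(\Omega_n^c)$. Apply the last two estimates to the first $j<n$ iterations, with the admissible likelihoods $\mathbf 1_{A_{j+1}^\pm}$. This gives

$$\mathbb E\Big[\mathbf 1_{\Omega_j}\Big|\frac{\eta_j(A_{j+1}^\pm)}{\alpha(1\pm\epsilon)}-1\Big|\Big]\le\frac{\mathrm{poly}}{\sqrt m}.$$

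If both relative errors are below $\epsilon/2$, then $\eta_j(A_{j+1}^-)<\alpha<\eta_j(A_{j+1}^+)$, so $\hat u_{j+1}$ lies in its window. Markov's inequality and a sum over $j$ give $\mathbb P(\Omega_n^c)\le\mathrm{poly}\cdot m^{-1/4}$. This proves (a).

*Step 6: proof of (b).* Condition (1) was used only to bound $\|T_{j,i}\|$ and $\|h_j\|_j$. For any schedule both are at most $C\alpha^{-n}$, so $\Delta\to0$ in probability and $\mathbb P(\Omega_n)\to1$.

For every bounded $F\ge0$, both $\mu_jF$ and $\eta_jF$ tend to $\pi_jF$ in probability. This follows by induction on $j$. Bracket the kernel at level $\hat u_j$ using a window of fixed small width, use $\xi_j(F)\to0$, and then let the width tend to zero using (13).

The conditional variances of the terms of $\Xi$ therefore sum to $\mathcal V$ in the limit. Each generated point contributes $O(m^{-1/2})$ to $\Xi$, so the martingale central limit theorem applies. $\blacksquare$
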